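# Position Snapshots Need Not Determine Momentum Dynamics with a Time-Dependent Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum Schrödinger bridges infer velocities and trajectories from snapshots of positions. For first-order diffusions, such inference rests on an identifiability theorem: the marginals determine a time-dependent gradient drift. We show that the corresponding statement with momentum is false. Consider frictionless Langevin dynamics on the circle. For every positive noise level, every horizon, every finite $r$ and **every initial law with finite velocity moments**, we construct two time-dependent $C^r$ potentials whose position marginals agree at all times while their phase-space marginals differ. The failure therefore persists with continuous observation, infinitely many samples and known Gaussian initial velocities. We also prove two complementary results on the torus of any dimension. Identifiability holds when the potentials and a positive initial density are analytic in position. Momentum bridges, however, fail to recover any nonzero smooth conservative force from a regular positive initial density, no matter how dense the snapshots are.

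## 1 Introduction

Many experiments record where a population is at several times without recording how its members move. Trajectory inference asks for the missing motion, and it can succeed only if the snapshots determine that motion. For the diffusion $dX_t=-\nabla U(t,X_t)dt+\sigma dW_t$ with a $C^2$ potential, they do. Lavenant et al. [2024] showed that the true path law is the unique entropy minimizer with the given marginals. This justifies first-order Schrödinger bridges as estimators.

A growing family of methods instead lifts the dynamics to phase space [Chen et al., 2019; Chen et al., 2023; Hong et al., 2025; Dazzini et al., 2026]. Our starting point is 3MSBM [Theodoropoulos et al., 2025], which learns an acceleration field from positional constraints, beginning with Gaussian velocities. Its analysis concerns convergence to a bridge. It leaves open whether the constraints determine the dynamics that produced them.

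Existing results do not settle this. Gu et al. [2025] prove consistency of a latent-state estimator under an observability hypothesis, which they check for particular models. Sergeev et al. [2026] exhibit ambiguities caused by unknown initial velocities or finitely many snapshots. In physics, the question is the classical version of the theorem of Runge and Gross [1984]. Uniqueness has been obtained for potentials analytic in time [Chan and Finken, 2005; Manfredi, 2020] and, for the Vlasov–Poisson system, under analyticity in position and velocity [Le Bouëdec, 2026]. Kinetic equations with a prescribed density can be ill-posed near multi-stream velocity profiles [Han-Kwan and Nguyen, 2016; Baradat, 2020]. Those results concern sensitivity to the data, and do not give two solutions with identical data.

**Table 1.** Do the initial law and all position marginals determine the force?

| | Dynamics | Potential | Answer |
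|---|---|---|---|
| Lavenant et al. [2024] | first order, noisy | $C^2$ | yes |
| Le Bouëdec [2026] | momentum, noiseless | analytic | yes |
| **Theorem 4.1** | momentum, noisy | analytic in $x$ | yes, for positive analytic initial data |
| **Theorem 3.1** | momentum, noisy | $C^r$, any finite $r$ | **no** |

Our contributions are as follows.

- We construct two indistinguishable $C^r$ potentials from any initial law on the circle with finite velocity moments (Theorem 3.1). This is our main result.
- We prove identifiability on any horizon for positive, spatially analytic initial data and spatially analytic potentials, with no regularity in time (Theorem 4.1).
- We show that momentum bridges are inconsistent even in this identifiable class (Proposition 4.2).

## 2 Preliminaries

### 2.1 Momentum Dynamics

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with normalized Lebesgue measure. We write $\mathbb P^U$ for the law on $[0,T]$ of

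$$dX_t=V_t\,dt,\qquad dV_t=-\nabla U(t,X_t)\,dt+\sigma\,dW_t,\qquad (X_0,V_0)\sim\pi_0,\tag{1}$$

with values in $\mathbb T^d\times\mathbb R^d$. Potentials are real and have spatial mean zero. The law of $(X_t,V_t)$ is $f_t^U$, and the law of $X_t$ is $\rho_t^U$. With $\kappa=\sigma^2/2$,

$$\partial_tf+v\cdot\nabla_xf-\kappa\Delta_vf=\nabla U\cdot\nabla_vf .$$

Taking moments gives

$$\partial_t^2\rho=\nabla^2:\!\int v\otimes v\,f\,dv+\operatorname{div}(\rho\nabla U).\tag{2}$$

A change of force can thus be hidden by a change in the unobserved second velocity moment. The question is whether the force can itself produce exactly that change.

### 2.2 Momentum Multi-Marginal Schrödinger Bridge

For a path law $\mathbb P$, put $\mathcal E(\mathbb P)=2\sigma^2\mathrm{KL}(\mathbb P|\mathbb Q^{\mathbb P})$, where $\mathbb Q^{\mathbb P}$ is the force-free law with the same initial distribution. If $\mathbb P$ has a bounded acceleration field $a$, Girsanov's theorem gives $\mathcal E(\mathbb P)=\mathbb E\int_0^T|a_t|^2dt$.

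A *momentum bridge* minimizes $\mathcal E$ subject to finitely many position marginals. We allow the initial phase-space law to be either prescribed or free.

## 3 Non-Identifiability of Momentum Dynamics

**Theorem 3.1.** *Let $d=1$, $\sigma,T>0$ and $r\in\mathbb N$. Let $\pi_0$ be any law whose velocity moments are all finite. There are potentials $U,\tilde U\in C^r([0,T]\times\mathbb T)$ such that*

$$\rho^U_t=\rho^{\tilde U}_t\ \text{ for every }t\in[0,T],\qquad f^U_t\ne f_t^{\tilde U}\ \text{ for some }t\in[0,T].$$

*The same holds for $d\ge2$ if $(X_0^1,V_0^1)$ is independent of the other initial coordinates.*

**Remark.** Independent snapshot samples have the same distribution under the two models. Hence no estimator of the path law, or of the phase-space marginals, is consistent for all $C^r$ potentials. This holds even if it is given $\sigma$ and $\pi_0$.

We steer the population near a special velocity profile, and then let two solutions branch from it. The idea of passing a flat solution from one frequency to the next near multiple characteristics comes from counterexamples to Cauchy uniqueness for linear PDEs [Pliś, 1961; Hörmander, 1983, §13.6]. There, one absorbs the error by redefining a coefficient. Here the coefficient is itself a solution of the Fokker–Planck equation, so it must be produced by the force.

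Fix the integers

$$q=r+6,\quad N=2q+1,\quad m=8q+4,\quad J=m+2,\quad Q=m+4q+4.$$

Write $\hat g(K,\eta)=\int e^{-iKx-i\eta v}dg$ and $\langle\cdot\rangle=1+|\cdot|$, and set

$$|g|_p=\sup_{K,\eta}\ \max_{j\le J}\ \langle K\rangle^{p-1}\langle\eta\rangle^3|\partial_\eta^j\hat g(K,\eta)|.$$

### 3.1 A Velocity Profile with Invisible Forces

Take a spatially uniform population with velocity density $\mu$, and neglect the noise. To first order, the potential $e^{zkt+ikx}$ with $k>0$ changes the position density by $-D(z)e^{zkt+ikx}$, where

$$D(z)=\int\frac{\mu(v)\,dv}{(z+iv)^2}=\int_0^\infty e^{-z\xi}\,\xi\hat\mu(\xi)\,d\xi .$$

Zeros of $D$ therefore correspond to invisible forces. We need two zeros of high order and no others.

**Lemma 3.2.** *There is an even, positive, rational probability density $\mu_*$ such that $\hat\mu_*(\xi)$ is $e^{-|\xi|}$ times a polynomial in $|\xi|$, and*

$$a(z):=(z+1)^2D(z)=\left(\frac{(z-1)(z-1/4)}{(z+1)^2}\right)^m .\tag{3}$$

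Put $\Phi_*(\xi)=\xi\hat\mu_*(\xi)$, which belongs to $W^{2,1}(\mathbb R)$. Let $g^{\ne}$ denote the part of $g$ with $K\ne0$. A law $g$ is **$\delta$-admissible** if $|g|_Q<\infty$,

$$\|\xi\hat g(0,\xi)-\Phi_*(\xi)\|_{W^{2,1}}+|g^{\ne}|_Q\le\delta,\tag{A1}$$

and

$$\int_0^\infty u^je^{-u}(\partial_\eta^\beta\hat g)(l,cu)\,du=0\qquad(1\le j\le m,\ c\in\{\pm1,\pm4\}).\tag{A2}$$

Condition (A2) is required for $l=\beta=0$, and for all $l\ne0$ and $0\le\beta<J$. It expresses that $g$ retains the two multiple zeros exactly.

### 3.2 Branching

**Proposition 3.3.** *There is $\delta>0$, depending only on $r$, with the following property. For $\kappa\in(0,1]$ and $M<\infty$ there is $\tau_0>0$ such that, whenever $\tau\le\tau_0$ and $g$ is $\delta$-admissible with $|g|_Q\le M$, the conclusion of Theorem 3.1 holds with initial law $g$ and horizon $\tau$. Both potentials vanish at $t=0$ together with their derivatives up to order $r$.*

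The difference $\tilde U-U$ has size about $e^{-1/t}$. Its spatial frequency alternates between about $t^{-2}$ and $4t^{-2}$, following the two zeros in (3). This makes it invisible up to a high power of $t$. The common potential $U$ then cancels the remaining signal through a three-wave interaction.

### 3.3 Preparation

For $\Lambda>0$, the process $(X_{t/\Lambda},V_{t/\Lambda}/\Lambda)$ solves (1) with horizon $\Lambda T$, diffusivity $\kappa/\Lambda^3$ and potential $\Lambda^{-2}U(t/\Lambda,x)$. We call this the rescaled system.

**Proposition 3.4.** *Let $\pi_0,\sigma,T$ be as in Theorem 3.1 with $d=1$, and let $\delta>0$. For all large $\Lambda$ there is $M<\infty$ such that the following holds in the rescaled system. For every $t_1\in[\Lambda T/2,\Lambda T]$, some $C^r$ potential on $[0,t_1]$ leads to a $\delta$-admissible law $g$ at time $t_1$, with $|g|_Q\le M$. This potential vanishes at $t_1$ together with its derivatives up to order $r$.*

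*Proof of Theorem 3.1.* Take $\delta$ from Proposition 3.3. Take $\Lambda$ and $M$ from Proposition 3.4, with rescaled diffusivity at most 1. Choose $\tau\le\min(\tau_0,\Lambda T/2)$ and $t_1=\Lambda T-\tau$. Concatenate the preparation with each of the two branches, and undo the rescaling. For $d\ge2$, use potentials that depend only on $x^1$. The other coordinates then evolve independently and in the same way under both. ∎

## 4 Analytic Potentials and Momentum Bridges

The branching uses arbitrarily high spatial frequencies, and analyticity excludes it. The next result is a noisy counterpart of the analytic uniqueness theorem of Le Bouëdec [2026]. Its proof is a Cauchy–Kovalevskaya energy argument.

**Theorem 4.1.** *Let $d\ge1$ and $\sigma,T>0$. Let $\pi_0$ have a bounded, continuous, positive density with spatial Fourier coefficients $f_{0,k}(v)$. Suppose that, for some $\delta_0>0$,*

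$$\sum_ke^{2\delta_0|k|}\!\int\langle v\rangle^{2d+4}|f_{0,k}|^2dv<\infty,\qquad \sup_t\sum_ke^{\delta_0|k|}\big(|\hat U(t,k)|+|\hat{\tilde U}(t,k)|\big)<\infty,$$

*where $U,\tilde U$ are measurable in time. If $\rho_t^U=\rho_t^{\tilde U}$ for all $t\le T$, then $\mathbb P^U=\mathbb P^{\tilde U}$.*

Uniform positions with independent standard Gaussian velocities satisfy the hypotheses on $\pi_0$ in both theorems. For that initial law, the regularity of the potential decides the answer.

Even when the dynamics are identifiable, minimizing acceleration does not find them.

**Proposition 4.2.** *Let $d\ge1$ and $\sigma,T>0$. Let $\pi_0$ have a bounded, continuous, positive density, and let $U$ be smooth with $\nabla U\not\equiv0$. Some weak neighborhood of $\mathbb P^U$ contains no momentum bridge through snapshots of $\mathbb P^U$, whatever their number and times.*

## 5 Conclusion and Limitations

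The identifiability theorem behind first-order trajectory inference does not extend to momentum dynamics at any finite order of smoothness. It does extend to spatially analytic data, but momentum bridges do not recover the identified law.

Our counterexample has several limitations. The potentials depend on $r$, and we do not settle the $C^\infty$ case. The preparation uses strong time-dependent forces, so the result does not address autonomous or typical potentials. The two laws separate only during a short final interval, and by a small amount. Finally, we do not treat friction, or general initial laws in dimension $d\ge2$.

## A Summary of Notation

| Symbol | Meaning |
|---|---|
| $K,k,l$; $\eta,\xi$ | spatial frequencies; velocity frequencies |
| $S_t$, $\mathcal T_U$, $\mathcal O$ | free evolution, Duhamel operator, filtered position density |
| $A=e^{-1/t}$, $y=t^{-1/2}$, $\lambda=t^{-2}$ | amplitude, stage variable, growth rate |
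| $\varphi=\varphi_0+\psi$ | difference of the potentials: ansatz plus correction |
| $\mathcal W$ | convolution algebra $\mathbb C\delta_0+L^1(\mathbb R)$, with the total variation norm |

We use Wiener's lemma: an element of $\mathcal W$ whose Fourier transform is bounded away from zero is invertible in $\mathcal W$. Formulas are written for $K>0$, and negative frequencies follow by conjugation.

## B Proofs

### B.1 Proof of Lemma 3.2

Let $w=(z-1)/(z+1)$, and define

$$P(w)=\int_0^wu^m\Big(\frac{5u+3}8\Big)^mdu,\qquad F(z)=\frac{P(1)-P(w)}2 .$$

The function $F$ is a real polynomial in $1/(z+1)$, and $zF(z)\to1$ at infinity. It is therefore the Laplace transform of a function $h$ equal to $e^{-\xi}$ times a polynomial, with $h(0)=1$.

The inverse Fourier transform of $h(|\xi|)$ is $\mu_*(v)=\pi^{-1}\operatorname{Re}F(iv)$. The coefficients of $P$ are nonnegative, and two consecutive ones are positive. Hence $\operatorname{Re}P(w)<P(1)$ whenever $|w|=1$ and $w\ne1$. So $\mu_*>0$, and its mass is $h(0)=1$. Finally, $D=-F'=P'(w)/(z+1)^2$, which is (3). ∎

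### B.2 Duhamel Estimates

The free evolution is

$$\widehat{S_tg}(K,\eta)=E(t,K,\eta)\,\hat g(K,\eta+tK),\qquad E(t,K,\eta)=e^{-\kappa\int_0^t(\eta+sK)^2ds}.$$

The factor $E$ is Gaussian in $\eta$. On bounded time intervals, with $\xi=\eta+tK$,

$$|\partial_\eta^jE|\le C_je^{-\kappa t\max(\eta^2,\xi^2)/8},\qquad |S_tg|_p\le C|g|_{p+3}.$$

Define $\mathcal T_Uh(t)=\int_0^tS_s(\partial_xU\,\partial_vh)(t-s)\,ds$. Then

$$\widehat{\mathcal T_Uh}(t,K,\eta)=-\int_0^tE(s,K,\eta)\,\Sigma_K(t-s,\eta+sK)\,ds,\tag{4}$$

where

$$\Sigma_K(t,\xi)=\xi\sum_kk\,\hat U(t,k)\,\hat h(t,K-k,\xi).$$

For $K\neq0$, put $\mathcal Oh(t,K)=K^{-2}(\partial_t+|K|)^2\hat h(t,K,0)$. We regard these as the Fourier coefficients of a function of $(t,x)$. Differentiating (4) at $\eta=0$ gives

$$\mathcal O\mathcal T_Uh(t,K)=-\frac{\partial_\xi\Sigma_K(t,0)}K-\int_0^t\Big[(\partial_\xi+1)^2\big(e^{-\kappa\xi^3/3K}\Sigma_K(t-s,\xi)\big)\Big]_{\xi=Ks}ds.\tag{5}$$

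For $\kappa\le1$, the exponential in (5) and its first two derivatives are bounded on $\xi\ge0$ by an absolute constant.

Fix $p\ge3$ and a time interval $[0,H]$. For a nondecreasing weight $w(t)$, set

$$\|U\|_w=\sup_{t,K}\frac{|K|^p|\hat U(t,K)|}{w(t)},\qquad\|h\|_w=\sup_t\frac{|h(t)|_p}{w(t)}.$$

The next lemma is an elementary version of the gain of one derivative in Han-Kwan and Rousset [2016].

**Lemma B.1.** *For $\kappa\in(0,1]$, each of*

$$\|\mathcal T_Uh\|_{ww'},\qquad\|\mathcal O\mathcal T_Uh\|_{ww'},\qquad\sup_{t,K,\eta,\ j\le J}\frac{|K|^p|\partial_\eta^j\widehat{\mathcal T_Uh}|}{w(t)w'(t)}$$

*is at most $C\|U\|_w\|h\|_{w'}$. The constant depends only on $p,J,\kappa$ and an upper bound for $H$.*

*Proof.* Normalize both norms to 1. We have $\sum_k\langle k\rangle^{1-p}\langle K-k\rangle^{1-p}\le C\langle K\rangle^{1-p}$. Therefore

$$|\partial_\xi^j\Sigma_K(t-s,\xi)|\le Cw(t)w'(t)\langle K\rangle^{1-p}\langle\xi\rangle^{-2}.$$

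The second and third bounds follow from $\int\langle\eta+sK\rangle^{-2}ds\le C/|K|$.

For the first, we need $\int_0^He^{-\kappa s\eta^2/8}\langle\eta+sK\rangle^{-2}ds\le C\langle\eta\rangle^{-3}$. Assume $|\eta|\ge1$. The region $|\eta+sK|\ge|\eta|/2$ contributes $O(\eta^{-4})$. On its complement $s\ge|\eta|/(2|K|)$, so the contribution is at most $C|K|^{-1}e^{-\kappa|\eta|^3/(16|K|)}\le C|\eta|^{-3}$. ∎

Let $G(t)=S_tg$, with $|g|_{p+3}<\infty$. If $U$ is small in the norm with weight 1, then

$$f^U=\sum_{j\ge0}\mathcal T_U^jG.\tag{6}$$

Indeed, both sides solve $f=G+\mathcal T_Uf$ and have bounded Fourier transforms. Such a solution is unique by Gronwall's lemma, because $|\eta+sK|\,E(s,K,\eta)\le Cs^{-1/2}$.

### B.3 Proof of Proposition 3.3

We use the norms above with $p=q$ on $(0,\tau]$. The symbol $o(1)$ refers to $\tau\to0$. All estimates are uniform over admissible $g$ with $|g|_Q\le M$.

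**Step 1: the equation.** Write $A=e^{-1/t}$, $y=t^{-1/2}$ and $\lambda=t^{-2}$. Choose $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-3/4,3/4]$. Let $c_n=1$ for odd $n$ and $c_n=4$ for even $n$. Put

$$k_n=c_nn^4,\qquad\chi_n(t)=\chi(y-n),\qquad\varphi_0=2A(t)\sum_n\chi_n(t)\cos(k_nx).$$

The weights $w_0=t^{-2q}A$ and $w_1=t^NA$ are increasing for small $\tau$, and $\|\varphi_0\|_{w_0}\le C$.

Let $\mathcal X$ be the space of measurable potentials with norm $\|\cdot\|_{w_1}$. Let $\mathcal U$ consist of the potentials with $\hat U(t,k)=0$ for $|k|<t^{-2}$, with norm

$$\|U\|_{\mathcal U}=\sup_{t,k}|k|^{q+N/2}|\hat U(t,k)|.$$

This norm dominates $\|U\|_{t^N}$. Define

$$L\varphi=\mathcal O\mathcal T_\varphi G,\qquad B(U,\varphi)=\mathcal O(\mathcal T_U\mathcal T_\varphi+\mathcal T_\varphi\mathcal T_U)G.$$

We seek $\tilde U=U+\varphi$, where $\varphi=\varphi_0+\psi$. By (6), the equation $\mathcal O(f^{\tilde U}-f^U)=0$ reads

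$$\mathcal A(\psi,U):=L\psi+B(U,\varphi_0)=-L\varphi_0-B(U,\psi)-\mathcal R(U,\varphi).\tag{7}$$

Here $\mathcal R$ collects the words in $\mathcal T_U$ and $\mathcal T_\varphi$ that contain either at least two letters $\varphi$, or one letter $\varphi$ and at least two letters $U$.

**Step 2: bounds without loss of derivatives.** The operators $L$, $B$ and $\mathcal A$ are linear in $G$. For any time-dependent $G$, put $\Phi_l=\xi\hat G(t,l,\xi)$ and

$$M_l=\sum_{j\le2}\Big(\int\sup_t|\partial_\xi^j\Phi_l|\,d\xi+\mathbf 1_{l\ne0}\sup_{t,\xi}|\partial^j_\xi\Phi_l|\Big),\qquad[G]=\sum_l\langle l\rangle^{q+2}M_l.$$

We claim that

$$\|\mathcal A\|_{\mathcal X\times\mathcal U\to\mathcal X}\le C[G],\tag{8}$$

with $C$ depending only on $r$. For $L$, this follows from the following consequence of (5):

$$|Lu(t,K)|\le C\sum_l\frac{|K-l|}{|K|}\,M_l\,\sup_{t'\le t}|\hat u(t',K-l)|.\tag{9}$$

For $B$, set $\epsilon_n=\mathbf 1_{n>y-1}\min(1,e^{(y^2-(n-1)^2)/2})$. We have $A(t-s)\le A(t)e^{-\lambda s}$, and $A\le e^{-(n-1)^2}$ on the support of $\chi_n$. Hence

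$$(A\chi_n)(t')\le A(t)\,\epsilon_n\,e^{-\lambda s/2}\qquad\text{for }t'\le t-s.$$

Consider a term with $K=k\pm k_n+l$, where $k$ is the frequency of $U$. It vanishes unless $|k|\ge\lambda$.

Suppose the inner potential $u_1$ has frequency $k'$. By (4), the inner factor and its first two $\eta$-derivatives are bounded by

$$C\frac{|k'|}{\langle k'+l\rangle}M_l\sup|\hat u_1|\le C\langle l\rangle M_l\sup|\hat u_1|,$$

with the supremum over earlier times. By (5), in either order of the two potentials, the term is at most

$$C\langle l\rangle M_l\,\frac{k_n+|k|}{|K|}\Big(1+\frac{|K|}\lambda\Big)^2A\,\epsilon_n\,|k|^{-q-N/2}\|U\|_{\mathcal U}.$$

After multiplication by $|K|^q/w_1$, this is at most

$$C\langle l\rangle^{q+2}M_l\ \epsilon_n(k_n/\lambda)^{q+2}\ (|k|/\lambda)^{2-N/2}\,\|U\|_{\mathcal U}.\tag{10}$$

Since $\sum_n\epsilon_n(k_n/\lambda)^{q+2}\le C$ and $N>4$, summing over $n$ and $l$ proves (8).

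For $G=S_tg$ and $l\ne0$, condition (A1) gives $M_l\le C\delta\langle l\rangle^{4-Q}$. For $l=0$ we have $\hat G=e^{-\kappa t\xi^2}\hat g(0,\xi)$. Dominated convergence then gives $[G-\mu_*]\le C\delta+o(1)$. Writing $\mathcal A_*$ for the operator with $G\equiv\mu_*$, we obtain

$$\|\mathcal A-\mathcal A_*\|\le C\delta+o(1).\tag{11}$$

**Step 3: the ansatz is nearly invisible.** We show that

$$\|L\varphi_0\|_{\mathcal X}\le C\tau.\tag{12}$$

The terms of $L\varphi_0(t,K)$ are indexed by $k=\pm k_n$ and $l=K-k$. By (9) and the choice of $Q$, those with $n>y+2$ or $|l|>n$ contribute $O(y^{-m})A|K|^{-q}$ in total. Those with $n\le y-1$ vanish.

For each of the boundedly many remaining terms, put $s=u/n^4$ and $c=k/n^4\in\{\pm1,\pm4\}$. By (4), its position density is

$$-\frac{kK}{n^8}\int_0^{n^4t}u\,Z(t,u)\,\hat g(l,cu+tl)\,du,$$

where

$$Z=(A\chi_n)(t-s)\,E(s,K,0)\,E(t-s,l,Ks).$$

For $u\le n$ and $j\le2$, we can write

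$$(n^{-4}\partial_t)^jZ=A(t)e^{-u}\Psi_j(u/n),$$

with $\Psi_j$ uniformly bounded in $C^m[0,1]$. To see this, write $t-s=n^{-2}(1+(b-u/n)/n)$, where $b$ is bounded and independent of $u$. The following quantities then have bounded derivatives of every order in the variable $u/n$:

- $(t-s)^{-1/2}-n$ and $n^{-4}(t-s)^{-2}$;
- $u+1/t-1/(t-s)$;
- the exponents of the two factors $E$, and their images under powers of $n^{-4}\partial_t$.

For $u>n$, the same derivatives of $Z$ are $O(A\langle u\rangle^4e^{-u/2})$, which is negligible.

Now apply $K^{-2}(\partial_t+|K|)^2$, noting that $|K|\asymp n^4$. Expand each $\Psi_j$ to degree $m-1$ in $u/n$. If $l\ne0$, also expand $\hat g$ and its first two derivatives to degree $m-1$ in $tl=O(1/n)$. Every resulting polynomial term has integral zero over $(0,\infty)$ by (A2). The remainders are $O(n^{-m})A$. Consequently

$$|K|^q|L\varphi_0(t,K)|\le Cy^{4q-m}A=Ct\,w_1,$$

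which is (12).

**Step 4: a constant-coefficient model.** Call $(\psi_n,U_n)$ an *$n$-piece* if it vanishes for $|y-n|>0.6$ and every frequency $k$ of $U_n$ satisfies $\operatorname{dist}(|k|/n^4,\{2,5,8\})\le0.1$.

On such a piece, use the time $\theta=n^4t$. Divide $\psi$ and the output by $w_1$, and divide $U$ by $t^N$. In these variables, with $\nu=K/n^4$, define

$$\mathcal A_n(\psi,U)(K)=-\mathfrak a_\nu*\hat\psi(K)+\sum_{|j-n|\le1}\sum_\pm\chi_j\cdot\big(\mathfrak b_{\nu,\pm k_j/n^4}*\hat U(K\mp k_j)\big).\tag{13}$$

The first kernel and its Fourier transform are

$$\mathfrak a_\nu=\delta_0+\nu\,[(\partial+1)^2\Phi_*](\nu\theta)\,e^{-\theta}\mathbf 1_{\theta>0},\qquad\hat{\mathfrak a}_\nu(\omega)=a\Big(\frac{1+i\omega}\nu\Big).$$

The second is defined by letting $(\mathfrak b_{\nu,c}*u)(0)$ be the sum of

$$\begin{aligned}&\frac{p_1p_2}\nu\,u_2(0)\int_0^\infty\Phi_*(p_1s_1)u_1(-s_1)\,ds_1\\&+p_1p_2\iint_{s_1,s_2>0}\Big[(\partial_\xi+1)^2\big(\xi\Phi_*(\xi+p_1s_1)\big)\Big]_{\xi=\nu s_2}u_2(-s_2)\,u_1(-s_1-s_2)\,ds_1ds_2\end{aligned}\tag{14}$$

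over the two assignments $\{(p_1,u_1),(p_2,u_2)\}=\{(\nu-c,u),(c,e^\theta)\}$. Both double integrals contain the factor $e^{-s_2}$. The function $\Phi_*$ and its first two derivatives are piecewise continuous and decay exponentially. So $\mathfrak b_{\nu,c}\in\mathcal W$, and it depends continuously on $(\nu,c)$ for $\nu>0$ and $c\notin\{0,\nu\}$.

For sums of $n$-pieces of uniformly bounded norm, we claim that

$$\mathcal A_*\Big(\sum_n\psi_n,\sum_nU_n\Big)=\sum_{|n-y|\le3/4}\mathcal A_n(\psi_n,U_n)+o(1)\quad\text{in }\mathcal X,\tag{15}$$

uniformly over such sums, with the right side converted back to the original variables.

First, time lags above $R/\lambda$ contribute an amount that tends to zero as $R\to\infty$ and $\tau\to0$. For $L$, this follows from $A(t-s)\le A(t)e^{-\lambda s}$. For $B$, the proof of (10) lets us discard outer lags above $R'/\lambda$, frequencies $|k|>R'\lambda$ and indices $n>y+2$, once $R'$ is large. In the remaining terms $|\eta|\le CR'^2$, and the inner frequency is at least $\lambda/2$ in absolute value. Large inner lags therefore see only the tail of $\Phi_*$. The model kernels have uniformly small tails as well.

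Second, consider lags $s\le R/\lambda$. Only pieces with $|n-y|\le3/4$ occur, and for these $\lambda/n^4\to1$. Uniformly,

$$\frac{A(t-s)}{A(t)}-e^{-n^4s}\to0,\qquad\frac{(t-s)^N}{t^N}\to1,\qquad\chi_j(t-s)-\chi_j(t)\to0 .$$

The noise factors in (4) and (5) tend to 1 in $C^2$ on bounded sets of velocity frequencies. In (5) this is uniform in $K$, because $\xi/K\le t$. Dominated convergence of the kernels now turns (4) and (5) into (13) and (14), proving (15).

**Step 5: the interaction does not vanish.** Let $\nu,c\in\{1,4\}$ and $p=\nu+c$. Take $u\equiv1$ in (14) and integrate by parts in $s_2$. The boundary term cancels the first line, leaving

$$\hat{\mathfrak b}_{\nu,-c}(0)=-pc\nu(1+\nu^{-1})^2\iint s_2e^{-s_2}\big[\Phi_*(\nu s_2+ps_1)+e^{-s_1}\Phi_*(\nu s_2-cs_1)\big]ds_1ds_2 .$$

Insert $\Phi_*(\xi)=-i\int\mu_*'(v)e^{-i\xi v}dv$. The function $\mu_*'/v$ is integrable because $\mu_*$ is even and smooth. The double integral equals

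$$-i\int\frac{\mu_*'(v)}{(1+i\nu v)^2}\Big(\frac1{ipv}+\frac1{1-icv}\Big)dv=-\frac1p\int\frac{\mu_*'(v)\,dv}{v(1+i\nu v)(1-icv)}.$$

In partial fractions, the last kernel is $1/v$ plus multiples of $(1+i\nu v)^{-1}$ and $(1-icv)^{-1}$. The latter two integrate to zero against $\mu_*'$, since $D(1/\nu)=D(1/c)=0$. Also $\int\mu_*'/v\,dv=-D(0)=-4^{-m}$. Therefore

$$\hat{\mathfrak b}_{\nu,-c}(0)=-c\nu(1+\nu^{-1})^24^{-m}\ne0.\tag{16}$$

**Step 6: a right inverse.** For $\nu\in\{1,4\}$, the function $\hat{\mathfrak a}_\nu$ vanishes only at $\omega=0$ and tends to 1 at infinity. By (16) and Wiener's lemma, we may invert the element of $\mathcal W$ with transform

$$|\hat{\mathfrak a}_\nu|^2+|\hat{\mathfrak b}_{\nu,-c}|^2/(1+\omega^2).$$

This gives $\vartheta\in\mathcal W$ and $\vartheta'\in L^1$, depending on $(\nu,c)\in\{1,4\}^2$, with

$$-\mathfrak a_\nu*\vartheta+\mathfrak b_{\nu,-c}*\vartheta'=\delta_0 .$$

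Given $\varepsilon'>0$, approximate $\vartheta$ by a compactly supported element and $\vartheta'$ by an element of $C_c^\infty$. By continuity, the identity then holds up to error $\varepsilon'$ throughout a band of some half-width $\varepsilon\le0.1$ around $\nu$. The norms of $\vartheta$ and $\vartheta'$ are bounded independently of $\varepsilon'$.

Outside the two bands, $\mathfrak a_\nu$ is invertible by (3). As $\nu\to0$, it tends to $\delta_0$. As $\nu\to\infty$, its dilation by $\nu$ tends to an element with transform $a(i\omega)$, which is invertible. By compactness, the inverses are uniformly bounded and can be uniformly approximated by elements supported in one compact interval.

Let $e\in\mathcal X$, extended by zero for $t>\tau$. Let $e_n$ be its restriction to $n-\frac12\le y<n+\frac12$. Put $c=c_n$ and $c'=c_{n\pm1}$. We solve $\mathcal A_n(\psi_n,U_n)\approx e_n$ on $|y-n|\le3/4$, where $\chi_n=1$, in three passes.

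1. For $K/n^4$ in the band around $c'$, set $\hat\psi(K)=\vartheta*\hat e_n(K)$ and $\hat U(K+k_n)=\vartheta'*\hat e_n(K)$. This control has scaled frequency near 5. Its other outputs lie near $c$, 6 and 9.
2. Apply the same rule to the current residual in the band around $c$. This control has scaled frequency near $2c$. Its other outputs lie near 2, 3 and 6 if $c=1$, and near 7, 9 and 12 if $c=4$. None lies in a band.
3. Remove the residual outside the bands using $\psi$ alone and the approximate inverses of $-\mathfrak a_\nu$.

After each pass, discard the residual lying more than $0.02$, in the variable $y$, from the time support allowed for that pass's input. This part is $o(1)$, since the corresponding distance in $\theta$ tends to infinity.

For small $\varepsilon'$, we obtain an $n$-piece of norm at most $C\|e\|$, with residual at most $(1/16+o(1))\|e\|$. Sum over $n$ and restrict to $t\le\tau$, which is harmless because the operators are causal. This defines a linear map $\mathcal P:\mathcal X\to\mathcal X\times\mathcal U$ whose norm is bounded in terms of $r$ alone.

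At most two terms occur on the right of (15). So (11) gives

$$\|\mathcal A\mathcal P-I\|\le1/8+C\delta+o(1).$$

Fix $\delta$ so that $C\delta\le1/4$. For small $\tau$, the map $\mathcal P(\mathcal A\mathcal P)^{-1}$ is a right inverse of $\mathcal A$, bounded independently of $\tau$.

**Step 7: the nonlinear equation.** For small $\tau$,

$$w_1\le w_0\le\tau,\qquad t^Nw_1\le\tau w_1,\qquad w_0^2\le\tau w_1,\qquad w_0t^{2N}=tw_1.$$

By Lemma B.1, the maps $B(U,\psi)$ and $\mathcal R(U,\varphi_0+\psi)$ therefore have size and Lipschitz constant $O(\tau)$, from the unit ball of $\mathcal X\times\mathcal U$ into $\mathcal X$. The sum over words converges because each further letter contributes another factor $O(\tau)$. Together with (12) and Step 6, the contraction principle solves (7), with $(\psi,U)$ in the unit ball and in the range of $\mathcal P$.

Each nonzero Fourier mode of $\rho^{\tilde U}-\rho^U$ is now annihilated by $(\partial_t+|K|)^2$. By (4), it has zero initial value and derivative, so it vanishes. The zero modes agree by conservation of mass.

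On the other hand, $|\hat\varphi(t,k_n)|\ge A(1-t^N)>0$ at $y=n$. After decreasing $\delta$ and $\tau$, (6) also gives $\rho\ge1/2$. The moments $\mathsf m_j=\int v^jf^Udv$ satisfy

$$\partial_t\mathsf m_j=-\partial_x\mathsf m_{j+1}-j\,\partial_xU\,\mathsf m_{j-1}+\kappa j(j-1)\mathsf m_{j-2},\tag{17}$$

and likewise for $\tilde U$. If $f^U_t=f_t^{\tilde U}$ for all $t$, the case $j=1$ would give $\rho\,\partial_x\varphi=0$, a contradiction.

**Step 8: regularity.** The kernels $\vartheta'$ are smooth and compactly supported. Thus $|\partial_t^j\hat U(t,k)|\le C_j|k|^{j-q-N/2}$, and each mode vanishes near $t=0$. It follows that $U\in C^q$, with derivatives up to order $q$ vanishing at $t=0$.

By (6), the moments of order at most $J$ of both solutions lie in $L^\infty_tC_x^{q-3}$. By (2),

$$\partial_x\varphi=\big(C_0(t)-\partial_x(\tilde{\mathsf m}_2-\mathsf m_2)\big)/\rho,$$

where $C_0(t)$ is determined by $\int\partial_x\varphi\,dx=0$. Alternate this identity with (17). Each time derivative costs one spatial derivative and one moment, so $\partial_t^j\partial_x\varphi\in L_t^\infty C_x^{q-4-j}$ for $j\le r+1$. Hence $\varphi\in C^r$. Since $\varphi=O(e^{-1/t})$, its derivatives up to order $r$ vanish at $t=0$. ∎

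### B.4 Proof of Proposition 3.4

Condition (A2) says that the spatial modes of $g$ annihilate the functions $v^\beta(1+icv)^{-j-1}$, with the indices specified there. Let $\mathcal V$ be their complex span. Let $\gamma_1,\dots,\gamma_{n_0}$ be a real basis of the span of those with $\beta=0$. Both spaces are closed under conjugation. By (3), $\int\gamma_j\mu_*\,dv=0$.

**Step 1: a family of targets.** The functions $1,v,\gamma_1,\dots,\gamma_{n_0}$ are linearly independent. Choose real $h_j\in C_c^\infty(\mathbb R)$ with $\int h_j=\int vh_j=0$ and $\int\gamma_lh_j=\mathbf 1_{l=j}$. For $\alpha$ in a closed ball of radius $a_0$ about zero, put

$$\nu_\alpha=\frac{\mu_*e^{-\varepsilon v^2}}{\int\mu_*e^{-\varepsilon v^2}}+\sum_j\alpha_jh_j .$$

For small $a_0$ and $\varepsilon$, these are centered Schwartz probability densities.

The Gaussian cutoff convolves $\hat\mu_*$ with an approximate identity $\varrho$, and

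$$\xi(\hat\mu_**\varrho)=\Phi_**\varrho+\hat\mu_**(\xi\varrho).$$

This tends to $\Phi_*$ in $W^{2,1}$, because $\hat\mu_*$ and its first two derivatives are finite measures and $\|\xi\varrho\|_{L^1}\to0$.

Take an even Schwartz probability density $\zeta_1$ whose Fourier transform is supported in $[-1,1]$. Put $\zeta(v)=R\zeta_1(Rv)$ and $\mu_\alpha=\zeta*\zeta*\nu_\alpha$. Choose first $a_0$, then $\varepsilon$, then $R$, so that for every $\alpha$

$$\|\xi\hat\mu_\alpha-\Phi_*\|_{W^{2,1}}\le\frac\delta4,\qquad\Big|\Big(\int\gamma_j\mu_\alpha\Big)_j-\alpha\Big|\le\frac{a_0}4.\tag{18}$$

Set $H=R+1$, and take $\Lambda$ so large that $t_1-H\ge2R+4$.

**Step 2: approximate steering.** Suppose first that independent random impulses, with laws $\zeta$ and $\zeta*\nu_\alpha$, are added to the velocity at times 1 and $2R+2$. Just after the second impulse, the characteristic function contains the factor $\hat\zeta(\eta+(2R+1)K)\hat\zeta(\eta)$. This vanishes for $K\ne0$. At later times the law is therefore spatially uniform, with velocity transform

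$$\hat\mu_{\alpha,t}(\eta)=\hat\pi_0(0,\eta)\,e^{-\kappa t\eta^2}\hat\mu_\alpha(\eta),$$

where $\pi_0$ and $\kappa$ are the rescaled data. These functions are supported in $[-R,R]$. As $\Lambda\to\infty$, they converge with all derivatives to $\hat\mu_\alpha$, uniformly in $\alpha$ and $t\le\Lambda T$.

For fixed $\Lambda$, we imitate the impulses by conservative forces. Regard their quantile functions as functions on $\mathbb T$, and mollify them. This gives smooth mean-zero functions $F_1$ and $F_{2,\alpha}$, the second depending continuously on $\alpha$ in $C^1$. Apply the forces $F_1(n_1x)$ and $F_{2,\alpha}(n_2x)$, multiplied by smooth nonnegative time pulses of integral one centered at the two impulse times. Take the following limits in order.

1. As the pulse width tends to zero, the velocity increments converge pathwise to $F_1(n_1X_1)$ and $F_{2,\alpha}(n_2X_{2R+2})$.
2. Let $n_2\to\infty$, and then $n_1\to\infty$. Each of the two positions has a density. By the Riemann–Lebesgue lemma, its multiple modulo $2\pi$ becomes uniform and independent of the current state.
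3. Remove the mollification. The functions converge to the quantile functions in every $L^p$ with $p<\infty$.

Each limit is a weak convergence with bounded velocity moments of every order. Each is uniform in $\alpha$, by compactness and equicontinuity, since $\alpha$ enters only the last impulse. So the characteristic functions and their derivatives converge boundedly and locally uniformly.

One further unit of free evolution supplies the factor $E(1,K,\eta)$, which has Gaussian decay in $(K,\eta)$. This upgrades the convergence to the norm $|\cdot|_{Q+4}$.

Thus, for any $\varepsilon_1>0$, smooth potentials produce laws $G_\alpha(t)$ that evolve freely on $[t_1-H,t_1]$ and satisfy there

$$|G_\alpha(t)-\mu_{\alpha,t}|_{Q+1}\le\varepsilon_1.\tag{19}$$

By the same smoothing argument, they depend continuously on $\alpha$ in this norm.

**Step 3: the nonzero modes.** On $[t_1-H,t_1]$, apply the potential

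$$\hat U(t,K)=\sum_jx_j(K)\,b_j\big(K(t_1-t)\big)\qquad(K>0),$$

with finitely many $b_j\in C_c^\infty(0,H)$. Put $\|x\|=\sup_KK^Q|x(K)|$. When $\|x\|<\infty$, this potential is $C^{Q-2}$, and its derivatives up to that order vanish at both ends of the interval.

Let $\Gamma_Kh\in\mathcal V^*$ denote the pairing of the $K$th mode of $h(t_1)$ with $\mathcal V$. By the integral form in (A2), it is bounded by $C\sup_{\eta,j\le J}|\partial_\eta^j\hat h(t_1,K,\eta)|$.

Start the Duhamel integral at $t_1-H$, and consider the matrix

$$\mathsf M_{\alpha,K}:x(K)\mapsto\Gamma_K\mathcal T_U\mu_{\alpha,\cdot}\,.$$

Substitute $u=Ks$ in (4). As $\Lambda\to\infty$, this matrix converges, uniformly in $K$, $\alpha$ and $t_1$, to the map that sends $b=\sum_jx_jb_j$ to the functional

$$\gamma\mapsto i\int_0^Hb(u)\int\gamma(v)\mu_\alpha'(v)e^{-iuv}\,dv\,du.$$

These functionals fill $\mathcal V^*$ as $b$ ranges over $C_c^\infty(0,H)$. Otherwise, the Fourier transform of $\gamma\mu_\alpha'$ would vanish on $(0,H)$ for some nonzero rational function $\gamma=P_1/P_2$. Applying $P_2(i\partial_\xi)$ would give $P_1(i\partial_\xi)(\xi\hat\mu_\alpha)=0$ there. A solution of this equation that vanishes on $(R,H)$ vanishes on all of $(0,H)$. This contradicts $\hat\mu_\alpha(0)=1$.

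By compactness, finitely many $b_j$ suffice for all $\alpha$. Fix $\Lambda$ so large that all the matrices $\mathsf M_{\alpha,K}$ have uniformly bounded Moore–Penrose right inverses. Require also that (18) hold for $\mu_{\alpha,t_1}$ with both bounds doubled.

We now solve $\Gamma_Kf^U=0$ for all $K>0$. By (6), (19) and the first and third bounds of Lemma B.1 with $p=Q$, this equation has the form

$$\mathsf M_\alpha x=O\big(\varepsilon_1+\varepsilon_1\|x\|+\|x\|^2\big)$$

in the norm $\sup_KK^Q|\cdot|$. The right side has Lipschitz constant $O(\varepsilon_1+\|x\|)$. For small $\varepsilon_1$, the contraction principle gives a solution $x=O(\varepsilon_1)$, continuous in $\alpha$. The resulting law $g_\alpha$ at time $t_1$ satisfies (A2) for all $l\ne0$, and

$$|g_\alpha-\mu_{\alpha,t_1}|_Q=O(\varepsilon_1).$$

**Step 4: the zero mode.** For small $\varepsilon_1$, every $g_\alpha$ satisfies (A1). The continuous map

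$$\alpha\mapsto\alpha-\Big(\int\gamma_j(v)\,dg_\alpha\Big)_j$$

then sends the ball of radius $a_0$ into itself. At a Brouwer fixed point, $g_\alpha$ also satisfies (A2) for $l=0$, so it is $\delta$-admissible. We may take $M=1+\sup_{\alpha,t\le\Lambda T}|\mu_{\alpha,t}|_Q$. ∎

### B.5 Proof of Theorem 4.1

Write $f=f^U$, $h=f^{\tilde U}-f^U$ and $\varphi=\tilde U-U$. Define

$$\|h\|_{\delta,s}^2=\sum_ke^{2\delta\langle k\rangle}\langle k\rangle^{2s}\int\langle v\rangle^{2d+4}|h_k(v)|^2dv.$$

We omit the velocity integral for functions of $x$, and omit the index $s$ when it is zero. Put $\delta_1=\delta_0/2$.

Transport is skew-adjoint in these norms. Multiplication by $\nabla U$ is bounded in $\|\cdot\|_\delta$ for $\delta\le\delta_1$. Integration by parts in $v$ gives

$$\frac d{dt}\|f\|_{\delta_1}^2+\kappa\|\nabla_vf\|_{\delta_1}^2\le C\|f\|_{\delta_1}^2 .$$

To justify this, first replace $\langle k\rangle$ in the exponent by $\min(\langle k\rangle,n)$, and then let $n\to\infty$. Thus $\|f\|_{\delta_1}$ is bounded and $b(t):=\|\nabla_vf\|_{\delta_1}$ belongs to $L^2(0,T)$. The same holds for $f^{\tilde U}$. In particular, $\rho_t$ is uniformly analytic.

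The stochastic flow of (1) preserves volume, so $f(t,x,v)$ is an average of $f_0$ over inverse trajectories. It is therefore continuous and positive. By Fatou's lemma and compactness, $\rho$ has a positive lower bound.

Equality of the marginals and (2) give

$$\operatorname{div}(\rho\nabla\varphi)=-\nabla^2:\!\int v\otimes v\,h\,dv .$$

On mean-zero functions, the operator on the left is an isomorphism $H^{1/2}\to H^{-3/2}$, uniformly in $t$. Conjugation by $e^{\delta\langle k\rangle}$ changes it by $O(\delta)$, because $\rho$ is uniformly analytic. Hence there is $\delta_2\in(0,\delta_1/2]$ such that

$$\|\nabla\varphi\|_{\delta,-1/2}\le C\|h\|_{\delta,1/2}\qquad(0\le\delta\le\delta_2).$$

The function $h$ solves the equation with potential $\tilde U$ and source $\nabla\varphi\cdot\nabla_vf$. By Young's convolution inequality, this source has $\|\cdot\|_{\delta,-1/2}$ norm at most $C_1b(t)\|h\|_{\delta,1/2}$. For a time-dependent radius $\delta(t)\in[0,\delta_2]$, we obtain

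$$\frac12\frac d{dt}\|h\|_{\delta(t)}^2\le\big(\delta'(t)+C_1b(t)\big)\|h\|_{\delta(t),1/2}^2+C\|h\|_{\delta(t)}^2 .$$

Split $[0,T]$ into finitely many intervals on which $C_1\int b\le\delta_2/2$. On each, start from $\delta=\delta_2$ and take $\delta'=-C_1b$. Gronwall's lemma propagates $h=0$ from one interval to the next. Therefore $\nabla\varphi=0$ for almost every $t$, and the path laws agree. ∎

### B.6 Proof of Proposition 4.2

The density $f=f^U$ is positive, as in B.5. It is smooth for $0<t<T$ by hypoellipticity. Choose a probability density $\varrho\in C_c^\infty(\mathbb R^d)$ and a nonnegative $\iota\in C_c^\infty(0,T)$. Put

$$\Theta=-\iota(t)\nabla^2U,\qquad h=\tfrac12\,\Theta(t,x):\nabla_v^2\varrho .$$

Then $\int h\,dv=0$, $\int vh\,dv=0$ and $\int v\otimes v\,h\,dv=\Theta$.

The function $(\partial_t+v\cdot\nabla_x-\kappa\Delta_v)h$ is smooth and compactly supported, with zero velocity integral. It therefore equals $-\operatorname{div}_v\mathbf j$ for a smooth compactly supported field $\mathbf j$. Taking the first velocity moment gives $\int\mathbf j\,dv=\operatorname{div}_x\Theta$.

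For small $\varepsilon$, the acceleration

$$a_\varepsilon=\frac{-f\nabla U+\varepsilon\mathbf j}{f+\varepsilon h}$$

is bounded and Lipschitz. By uniqueness for the Fokker–Planck equation, its diffusion $\mathbb P_\varepsilon$ has marginals $f+\varepsilon h$. So $\mathbb P_\varepsilon$ has the same initial law and the same position marginals as $\mathbb P^U$. Moreover,

$$\frac d{d\varepsilon}\Big|_{\varepsilon=0}\mathcal E(\mathbb P_\varepsilon)=-2\iint\nabla U\cdot\operatorname{div}_x\Theta\,dx\,dt=-2\iint\iota\,|\nabla^2U|^2dx\,dt .$$

On the torus, $\nabla U\not\equiv0$ implies $\nabla^2U\not\equiv0$, so we can choose $\iota$ to make this derivative negative. Fix $\varepsilon$ with $\mathcal E(\mathbb P_\varepsilon)<\mathcal E(\mathbb P^U)$.

The law $\mathbb P_\varepsilon$ is feasible for every set of snapshots. Every momentum bridge therefore lies in the set $\{\mathcal E\le\mathcal E(\mathbb P_\varepsilon)\}$. This set is weakly closed, because $\mathbb P\mapsto\mathbb Q^{\mathbb P}$ is weakly continuous and KL is jointly lower semicontinuous. Its complement is the required neighborhood of $\mathbb P^U$. ∎
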